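# The Exact Convergence Threshold of Randomly Shuffled Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly shuffled Adam is known to converge on smooth finite sums when $\beta_2$ is very close to 1, and Adam is known to diverge on some examples when $\beta_2$ is small. These two regions are far apart. We find the boundary between convergence and divergence. Under the growth condition $\sum_i\|\nabla f_i\|^2\le D_1\|\nabla f\|^2+D_0$, we identify a critical constant $D^*=D^*(n,d,\beta_1,\beta_2)$. If $D_1<D^*$, Adam drives its best gradient norm down to $\sqrt{D_0/(D^*-D_1)}$, and this radius is exact in the worst case. If $D_1>D^*$, Adam can diverge to infinity even when $D_0=0$. We then estimate $D^*$ from both sides. For $D_1\ge1$ and moderate momentum, the critical value of $1-\beta_2$ is $n^{-1}D_1^{-1/2}d^{-1/4}$ up to absolute constants. The class-wide sufficient condition of Zhang et al. (2022) is of order $n^{-4.5}D_1^{-1}d^{-3/2}$. Our bounds also show that the threshold must depend on the dimension, and that heavy momentum enlarges the convergence region.

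## 1 Introduction

Training a model on $n$ mini-batches amounts to the problem
$$\min_{x\in\mathbb R^d}f(x)=\sum_{i=0}^{n-1}f_i(x).$$
The usual solver is Adam (Kingma and Ba, 2015), with the mini-batches reshuffled in every epoch. Reddi et al. (2018) showed that Adam can fail. Zhang et al. (2022) showed that the failure can be avoided if the problem is fixed before the hyperparameters are chosen. Informally, their main theorem says:

> *On a fixed class of smooth problems, Adam reaches a neighborhood of the critical points once $\beta_1<\sqrt{\beta_2}$ and $\beta_2$ is close enough to 1.*

To cover a whole class, that theorem needs $1-\beta_2$ of order $n^{-4.5}$. The accompanying divergence example needs $1-\beta_2$ of order at least $(\log n)/n$, and it uses a cyclic order. The region in between was left open. Later work relaxed the smoothness assumption, shrank the neighborhood and shortened the proof (Wang et al., 2024; Zhang et al., 2026). To our knowledge, it did not produce matching conditions. This leaves the question:

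> *For which $(\beta_1,\beta_2)$ does shuffled Adam converge on a given class, and how close to stationarity does it get?*

We answer it under the assumptions of Zhang et al. (2022).

- **An exact threshold and an exact radius.** Let $X_k$ be the iterate at the start of epoch $k$, and set Adam's stability constant to $\epsilon=0$. There is a number $D^*$, defined by a finite-dimensional problem, such that over the class and the initial point
$$\sup_{f,\,x_1}\ \mathbb E\inf_k\|\nabla f(X_k)\|=\begin{cases}\sqrt{D_0/(D^*-D_1)},&D_1<D^*,\\ \infty,&D_1>D^*.\end{cases}$$
The lower bound holds under random shuffling itself.

- **The location of the threshold.** For $D_1\ge2/n$ and $\beta_2\ge1-1/n$, the transition occurs where
$$(1-\beta_2)(1-\beta_1^n)\,n\sqrt{D_1}\,d^{1/4}\asymp1 .$$
We also treat smaller $\beta_2$. There we find two further regimes and determine their logarithmic factors.

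- **The roles of dimension and momentum.** The factor $d^{1/4}$ is necessary. The factor $1-\beta_1^n$ works in favor of convergence, whereas it works against convergence in the earlier sufficient condition.

## 2 Preliminaries

### 2.1 Review of Adam

Epoch $k$ consists of the steps $t=(k-1)n+1,\dots,kn$. During it, the indices $i_t$ run through an independent uniform permutation $\pi_k$ of $\{0,\dots,n-1\}$. With all operations coordinatewise, Adam computes
$$\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)\nabla f_{i_t}(x_t),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)\nabla f_{i_t}(x_t)^2,\\
x_{t+1}&=x_t-\eta_ku_t,\qquad u_t=m_t/(\sqrt{v_t}+\epsilon).
\end{aligned}$$
Here $\epsilon\ge0$, $0/0=0$, and $\eta_k=\eta_1/\sqrt k$ for any $\eta_1>0$. We write $X_k=x_{(k-1)n+1}$.

The initial values $m_0$ and $v_0\ge0$ may be any deterministic functions of the gradients $\nabla f_i(x_1)$, provided $m_0$ vanishes in each coordinate where $v_0$ does. This includes zero initialization and the initialization of Zhang et al. (2022). Bias correction is covered at the end of Appendix C.2.

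**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f\ge f^*$.

**Assumption 2.2.** For all $x$, $\ \sum_i\|\nabla f_i(x)\|^2\le D_1\|\nabla f(x)\|^2+D_0$.

Let $\mathcal F$ be the class of problems satisfying both assumptions with given $n,d,L,f^*,D_0,D_1$. The case $D_0=0$ is the strong growth condition. Throughout,
$$n\ge3,\qquad d\ge2,\qquad L>0,\qquad D_1\ge1/n,\qquad 0\le\beta_1<\sqrt{\beta_2}<1 .$$
The convergence proofs do not need $n\ge3$ or $d\ge2$. A class with $D_1<1/n$ is contained in the class with $D_1=1/n$.

The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Constants in $O(\cdot)$ may depend on the class, the hyperparameters and the initial data, but not on the number of epochs $T\ge2$.

### 2.2 Related Works

**Shuffled Adam with fixed hyperparameters.** Shi et al. (2021) proved convergence of RMSProp for large $\beta_2$. Zhang et al. (2022) extended this to all $\beta_1<\sqrt{\beta_2}$. Wang et al. (2024) obtained a bound along every trajectory under $(L_0,L_1)$-smoothness. Their residual is $O((1-\beta_2)^2\sqrt{D_0})$, so the quadratic dependence on $1-\beta_2$ in our Theorem 3.3 is already in their work. Zhang et al. (2026) simplified the 2022 proof, added with-replacement sampling and strengthened the counterexample. These papers give sufficient conditions for convergence and, in some cases, separate sufficient conditions for divergence.

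**Independent sampling.** Défossez et al. (2022), Li et al. (2023) and Wang et al. (2023) prove rates for Adam with independently sampled gradients. Dereich and Jentzen (2024) introduced the *Adam vector field*, which is the stationary mean step at a frozen point, for i.i.d. data and $\epsilon>0$. Our function $\Phi_\epsilon$ is its analogue for shuffling. Dereich, Do, Jentzen and von Wurstemberger (2025) showed that asymmetric data move its zeros away from the critical points. Dereich, Jentzen and Kassing (2025) used it to prove local convergence in the overparametrized case. Kim et al. (2026) approximate an epoch of shuffled Adam by a deterministic direction as $\beta_1,\beta_2\to1$.

**Borrowed tools.** Our averaging argument uses the Poisson equation method of stochastic approximation (Benveniste et al., 1990). Our covariance identities use exchangeable pairs in the sense of Stein (1986). Our examples build on the rare large gradients of Reddi et al. (2018).

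### 2.3 The Mean Step and the Critical Constant

Concatenate a two-sided infinite sequence of independent uniform permutations. Mark a uniformly random position in the zeroth permutation as the present. Let $\iota_j$ be the index at lag $j\in\mathbb Z$, where positive lags lie in the past. The sequence $(\iota_j)$ is stationary.

A *column* is a vector $g\in\mathbb R^n$. It represents one coordinate of the $n$ component gradients. Write $\mu$ for the mean of its entries, $\sigma^2$ for their variance, and $s^2=\mu^2+\sigma^2$. Put $Y_j=g_{\iota_j}$ and
$$m=\sum_{j\ge0}(1-\beta_1)\beta_1^jY_j,\qquad v=\sum_{j\ge0}(1-\beta_2)\beta_2^jY_j^2,\qquad \Phi_\epsilon(g)=\mathbb E\frac m{\sqrt v+\epsilon}.$$

A *table* $G=(g_0,\dots,g_{n-1})$ is a list of $n$ vectors in $\mathbb R^d$. It has columns $g^1,\dots,g^d$, mean $\bar g$, and variance $V(G)=\frac1n\sum_i\|g_i-\bar g\|^2$. Define
$$Q_\epsilon(G)=\sum_{l=1}^d\bar g_l\,\Phi_\epsilon(g^l),\qquad r(G)=\frac{\sum_i\|g_i\|^2}{\|\sum_ig_i\|^2}=\frac1n\Big(1+\frac{V(G)}{\|\bar g\|^2}\Big).$$
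Thus $Q_\epsilon(G)>0$ means that Adam descends on average when the gradients are frozen at $G$. The *critical constant* is
$$D^*=\inf\{r(G):\ \bar g\ne0,\ Q_0(G)\le0\}.$$

We write $G(x)=(\nabla f_i(x))_i$. With $A=nD_1-1$, Assumption 2.2 is equivalent to
$$V(G(x))\le A\|\nabla f(x)/n\|^2+D_0/n. \tag{1}$$

## 3 Main Results

### 3.1 Convergence Results

**Theorem 3.1.** *Let $\epsilon=0$, $D_1<D^*$ and $\varrho^*=\sqrt{D_0/(D^*-D_1)}$. For every $f\in\mathcal F$ and every fixed $\varrho>\varrho^*$,*
$$\mathbb E\Big(\min_{k\le T}\|\nabla f(X_k)\|-\varrho\Big)_+=O\Big(\frac{\log T}{\sqrt T}\Big).$$
*If $D_0=0$, then $\min_{k\le T}\mathbb E\|\nabla f(X_k)\|=O(\log T/\sqrt T)$.*

To describe the size of $D^*$, define for $q>0$
$$\theta_q=\min\left\{n(1-\beta_2)^2(1-\beta_1^n)^2\beta_2^{-qn},\ \sqrt{\frac{1-\beta_2}{\log(e/(1-\beta_2))}}\right\},\qquad \Xi_q=\sqrt d\,\theta_q+d\,\theta_q^2 . \tag{2}$$
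When $\beta_1>\beta_2$, the second entry of the minimum is omitted.

**Theorem 3.2.** *We always have $c/\Xi_6\le nD^*-1<\infty$. Suppose in addition that*
$$\beta_2\ge\max\{\beta_1,1/2\}\qquad\text{or}\qquad\beta_2\ge1-1/n. \tag{3}$$
*Then $nD^*-1\le C/\Xi_{1/16}$.*

The next result has an explicit hypothesis and allows any $\epsilon$.

**Theorem 3.3.** *Let $\epsilon\ge0$ and $(nD_1-1)\,\Xi_6\le c$. For every $f\in\mathcal F$,*
$$\min_{k\le T}\mathbb E\frac{\|\nabla f(X_k)\|^2}{\sqrt{D_1\|\nabla f(X_k)\|^2+D_0}+\sqrt n\,\epsilon}\le O\Big(\frac{\log T}{\sqrt T}\Big)+Cn\,\Xi_6\sqrt{D_0}.$$

**Remark 1: the stationarity measure.** Zhang et al. (2022) bound $\min\{\sqrt{2D_1d/D_0}\,\|\nabla f\|^2,\|\nabla f\|\}$. For $\epsilon=0$, this is at most $2\sqrt{D_1d}$ times the measure in Theorem 3.3. So their form of guarantee holds, with the same order in $T$, throughout our range of hyperparameters.

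### 3.2 Divergence Results

Neither the threshold nor the radius in Theorem 3.1 can be improved.

**Theorem 3.4.** *Let $\epsilon=0$ and $\zeta\in(0,1)$. Let $\varrho>0$ satisfy $D_1+D_0/\varrho^2>D^*$. There are $f\in\mathcal F$ and $x_1$ such that, with probability at least $1-\zeta$,*
$$\|\nabla f(x_t)\|=\varrho\ \text{ for all }t\qquad\text{and}\qquad f(x_t)\to\infty .$$
*If $D_1>D^*$, the same conclusion holds for any $\epsilon>0$ and all sufficiently large $\varrho$.*

The hypothesis covers every $\varrho<\varrho^*$ when $D_1<D^*$, and every $\varrho$ when $D_1>D^*$. Together with Theorem 3.1, this proves the identity in the introduction.

We now express the boundary in terms of $\beta_2$. Say that Adam *converges* if the hypotheses on $D_1$ in Theorems 3.1 and 3.3 hold. Say that it *can diverge* if $D_1>D^*$.

**Corollary 3.5.** *Let $D_1\ge2/n$ and $\Lambda=nD_1\sqrt d$.*

*(a) Let $\beta_2\ge1-1/n$. Adam converges if $(1-\beta_2)(1-\beta_1^n)\sqrt{n\Lambda}\le c$. It can diverge if this quantity is at least $C$.*

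*(b) Let $\beta_1^n\le1/2$ and $\beta_2\ge\max\{\beta_1,1/2\}$. Adam converges if $1-\beta_2\le cb^*$ and can diverge if $1-\beta_2\ge Cb^*$, where*
$$b^*=\begin{cases}(n\Lambda)^{-1/2},&\Lambda\ge n,\\ n^{-1}\log(en/\Lambda),&\sqrt n\le\Lambda\le n,\\ \Lambda^{-2}\log(e\Lambda),&\Lambda\le\sqrt n.\end{cases}$$

The default $\beta_1=0.9$ satisfies $\beta_1^n\le1/2$ for all $n\ge7$.

**Remark 2: the size of the neighborhood.** On the convergent side of part (a), Theorem 3.2 gives
$$\varrho^*\asymp(1-\beta_2)(1-\beta_1^n)\,n\,d^{1/4}\sqrt{D_0}.$$

**Remark 3: large $n$.** The product $nD_1$ measures gradient noise relative to the mean gradient. If $nD_1$ and $d$ stay fixed as $n$ grows, the third case eventually applies. The required $\beta_2$ then no longer depends on $n$.

## 4 Reconciling Our Results with Zhang et al. (2022)

Their sufficient condition has the form
$$1-\beta_2\lesssim\frac{1-\beta_1^n}{n^2\rho\,D_1d^{3/2}},$$
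where $\rho\le n^{2.5}$ depends on the trajectory. It can be smaller on particular problems. To compare guarantees for a whole class, we use its worst-case value. For $D_1\ge1$, in the setting of Corollary 3.5(b), the comparison is as follows.

| | Zhang et al. (2022) | This paper |
|---|---|---|
| Convergence | $1-\beta_2\lesssim n^{-4.5}D_1^{-1}d^{-3/2}$ | $1-\beta_2\lesssim n^{-1}D_1^{-1/2}d^{-1/4}$ |
| Divergence | needs $1-\beta_2\gtrsim(\log n)/n$; cyclic order; $D_1\asymp n^2$ | $1-\beta_2\gtrsim n^{-1}D_1^{-1/2}d^{-1/4}$; random order |
| Radius | upper bound | exact |

For example, take $d=2$ and the value $D_1\asymp n^2$ of their counterexample. Their conditions leave $1-\beta_2$ undecided between $n^{-6.5}$ and $(\log n)/n$. The transition is at order $n^{-2}$.

Their condition becomes stricter as $\beta_1\to1$. Corollary 3.5(a) shows that the true boundary moves the other way. Once the momentum averages over several epochs, shuffling cancels most of its noise. This weakens the correlation between $m_t$ and $v_t$, which is the cause of divergence. The statement concerns the limiting behavior only, since the constant in $O(\log T/\sqrt T)$ also depends on $\beta_1$.

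## 5 Proof Ideas

**Issue I: the iterate moves.** The function $Q_\epsilon$ describes frozen gradients. Along the true trajectory, $v_t$ may be tiny and the gradients may be unbounded.

**Solution to Issue I.** Every component appears in every epoch, so the frozen $\sqrt v$ dominates a fixed multiple of $|\mu|$. As a result, the product of the gradient and the step is Lipschitz in the gradients, although the step alone is not. This gives a two-sided expansion.

**Lemma 5.1.** *Suppose only that each $\nabla f_i$ is $L$-Lipschitz. There is a martingale $(M_T)$ for the filtration of $(\pi_k)$, with $M_0=0$ and increments $O(\eta_k\|\nabla f(X_k)\|)$, such that on every trajectory*
$$f(X_{T+1})=f(X_1)-n^2\sum_{k\le T}\eta_kQ_\epsilon(G(X_k))+M_T+O\Big(1+\sum_{k\le T}\eta_k^2\Big).$$

**Issue II: $m$ and $v$ are correlated.** Bounding their fluctuations along each trajectory discards the cancellation that the random order provides.

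**Solution to Issue II.** We compute their covariance by exchanging two positions of one permutation. For smaller $\beta_2$, we combine this with lower tail bounds for $v$.

**Lemma 5.2.** *For every nonzero column and every $\epsilon\ge0$,*
$$\mu\,\Phi_\epsilon(g)\ge\frac{c\mu^2-C\theta_6\,\sigma s}{s+\epsilon}.$$

Columns with two distinct values show that both terms are needed.

**Lemma 5.3.** *(a) Some column has $\mu\Phi_0(g)<0$. Under (3), it can be chosen with $\mu\Phi_0(g)\le-c\,\theta_{1/16}\,\sigma<0$.*

*(b) For every $t\ge0$, some column has $\mu=1$, $\sigma\le t$ and $\Phi_0(g)\le4/(1+t)$.*

This lemma explains the dimension dependence. One coordinate of type (b) carries the gradient norm but descends slowly. The remaining variance is spread over $d-1$ coordinates of type (a). Their total ascent grows like $\sqrt d$.

## 6 Conclusions

For shuffled Adam with $\epsilon=0$, the single number $D^*$ determines both the convergence threshold and the worst-case limiting accuracy. Our estimates locate the critical $1-\beta_2$ up to absolute constants, and these estimates of the threshold hold for every $\epsilon\ge0$.

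We have not optimized the constants. The one in the transient term contains powers of $\beta_2^{-n}$. The borderline $D_1=D^*$, the range $\beta_1\ge\sqrt{\beta_2}$ and with-replacement sampling are not treated here. Our counterexamples are nonconvex, and convex problems may have a milder threshold.

## Appendix Organization

- Appendix A develops the frozen model of Section 2.3.
- Appendix B deduces Theorem 3.4 from Lemmas 5.1 and 5.3.
- Appendix C deduces Theorems 3.1–3.3 from Lemmas 5.1–5.3, and then proves those lemmas.
- Appendix D proves Corollary 3.5.

## A The Frozen Model: Notation and Useful Lemmas

Fix a nonzero column. Put $b=1-\beta_2$ and $\ell=\log(e/b)$. Since $b\ell\le1$, we have $b\le\sqrt{b/\ell}$. Let $a_j=(1-\beta_1)\beta_1^j$ and $b_j=b\beta_2^j$ for $j\ge0$, and let $a_j=b_j=0$ for $j<0$.

A *block* is the set of lags of one permutation. We write $j\sim j'$ for lags in the same block. The *phase* is the number of nonnegative lags in the present block, and it is uniform on $\{1,\dots,n\}$.

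Let $\phi(v)=1/(\sqrt v+\epsilon)$. Then
$$\Phi_\epsilon(g)=\mu\,\mathbb E\phi(v)+\mathbb E[(m-\mu)\phi(v)],\qquad\mathbb E\phi(v)\ge\frac1{s+\epsilon}. \tag{4}$$
The inequality is Jensen's, since $\mathbb Ev=s^2$.

**Lemma A.1.** *Each index $i$ has total weight $\sum_jb_j\mathbf 1\{\iota_j=i\}$ between $\beta_2^{2n}/n$ and $2\beta_2^{-n}/n$. Hence $\beta_2^{2n}s^2\le v\le2\beta_2^{-n}s^2$.*

*Proof.* The index occurs once in the $r$-th earlier block, at a lag between $(r-1)n$ and $(r+1)n$. It also occurs once in the present block. So its weight lies between $b\beta_2^{2n}/(1-\beta_2^n)$ and $2b/(1-\beta_2^n)$. Now use $nb\beta_2^n\le1-\beta_2^n\le nb$. ∎

For $j\sim j'$, let $v^{jj'}$ be the value of $v$ after exchanging $Y_j$ and $Y_{j'}$. Given the phase, this exchange preserves the law of the sequence. For each $j$, let $J=J(j)$ be uniform on the block of $j$, drawn independently of the permutations.

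**Lemma A.2.** *For any $\psi$ that is bounded on the range of $v$,*
$$\mathbb E[(m-\mu)\psi(v)]=\sum_ja_j\,\mathbb E\big[Y_j\big(\psi(v)-\psi(v^{jJ})\big)\big]. \tag{5}$$
*Moreover, for some $\tilde v_{jj'}$ between $v$ and $v^{jj'}$,*
$$\mathbb E[(m-\mu)\phi(v)]=-\frac1{2n}\mathbb E\sum_{j<j',\,j\sim j'}(a_j-a_{j'})(b_j-b_{j'})(Y_j-Y_{j'})^2(Y_j+Y_{j'})\,|\phi'(\tilde v_{jj'})|. \tag{6}$$

*Proof.* Every block has mean $\mu$. Therefore $\mu\mathbb E\psi(v)=\mathbb E[Y_J\psi(v)]=\mathbb E[Y_j\psi(v^{jJ})]$, which gives (5). For the same reason,
$$m-\mu=\frac1n\sum_{j<j',\,j\sim j'}(a_j-a_{j'})(Y_j-Y_{j'}).$$
Given the phase, the exchange shows that $(Y_j-Y_{j'})\phi(v)$ has the same mean as $\frac12(Y_j-Y_{j'})(\phi(v)-\phi(v^{jj'}))$. Apply the mean value theorem with $v-v^{jj'}=(b_j-b_{j'})(Y_j^2-Y_{j'}^2)$. ∎

**Lemma A.3.** *Every product $(a_j-a_{j'})(b_j-b_{j'})$ is nonnegative. The number*
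$$\kappa=\frac1n\mathbb E\sum_{j<j',\,j\sim j'}(a_j-a_{j'})(b_j-b_{j'})$$
*satisfies $\frac18\beta_2^nb(1-\beta_1^n)\le\kappa\le2b(1-\beta_1^n)$.*

*Proof.* Both sequences vanish at negative lags and are nonnegative and nonincreasing at the others. This gives the sign.

For the upper bound, use $|b_j-b_{j'}|\le b$. In the present block, $\sum_{j<j'}|a_j-a_{j'}|\le n\sum_{j<n}a_j=n(1-\beta_1^n)$. In an earlier block, $a_j-a_{j'}\le(1-\beta_1^n)a_j$. So the earlier blocks together also contribute at most $n(1-\beta_1^n)$.

For the lower bound, keep only the pairs with $j<0\le j'$. At phase $i$ they contribute
$$\frac{n-i}n\sum_{0\le j'<i}a_{j'}b_{j'}\ge\frac{n-i}n\,b\beta_2^n(1-\beta_1^i)\ge\frac{i(n-i)}{n^2}\,b\beta_2^n(1-\beta_1^n).$$
The last step uses concavity of $i\mapsto1-\beta_1^i$. The average of $i(n-i)/n^2$ is $(n^2-1)/(6n^2)\ge1/8$. ∎

Part (a) of the next lemma is a stationary version of the logarithmic telescoping used by Défossez et al. (2022). The tail bound in part (b) follows Maurer (2003).

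**Lemma A.4.** *(a) If $\beta_1\le\beta_2$, then $\sum_ja_j\|Y_j/\sqrt v\|_{L^2}\le\sum_ja_j\beta_2^{-j/2}\le2$.*

*(b) For $h\ge0$, the sum $Z=\sum_jb_jh(Y_j)$ satisfies, for $t>0$,*
$$\operatorname{Var}Z\le b\operatorname{Var}h(Y_0),\qquad\mathbb P(Z\le\mathbb EZ-t)\le\exp\Big(-\frac{t^2}{2b\,\mathbb E[h(Y_0)^2]}\Big).$$

*Proof.* (a) Let $v^{(j)}=\sum_{i\ge0}b_iY_{i+j}^2$, which has the same law as $v$. Jensen's inequality gives
$$\mathbb E[v^{(1)}/v]\ge\exp(\mathbb E\log v^{(1)}-\mathbb E\log v)=1.$$
Since $v=bY_0^2+\beta_2v^{(1)}$, it follows that $\mathbb E[Y_0^2/v]\le1$. Since $v\ge\beta_2^jv^{(j)}$, stationarity gives $\mathbb E[Y_j^2/v]\le\beta_2^{-j}$. Finally, $\sum_ja_j\beta_2^{-j/2}\le(1-\beta_1)/(1-\sqrt{\beta_1})\le2$.

(b) We use the following facts from Joag-Dev and Proschan (1983). A uniformly permuted list of real numbers is negatively associated, and so is a union of independent such lists. Negatively associated variables have nonpositive covariances. They also satisfy $\mathbb E\prod_jF_j\le\prod_j\mathbb EF_j$ when each $F_j$ is a nonnegative nonincreasing function of the $j$-th variable.

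Apply these facts to $(h(Y_j))$ given the phase, which does not affect the marginal laws. The variance bound follows from $\sum_jb_j^2\le b$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we also get
$$\mathbb Ee^{-\lambda Z}\le\exp\big(-\lambda\mathbb EZ+\lambda^2b\,\mathbb E[h(Y_0)^2]/2\big)\qquad(\lambda>0).$$
Apply Markov's inequality and optimize $\lambda$. ∎

## B Proof of Theorem 3.4

We find a table with strict ascent and realize it on a half-space by a member of $\mathcal F$. We then show that Adam stays in that half-space.

**Lemma B.1.** $D^*=\inf\{r(G):Q_0(G)<0\}$.

*Proof.* Let $\bar g\ne0$ and $Q_0(G)=0$. We need tables with $Q_0<0$ whose ratio is at most $r(G)+o(1)$. Note that $\Phi_0$ is invariant under positive scaling.

If some term $\bar g_l\Phi_0(g^l)$ is negative, multiply that column by $1+t$ and let $t\downarrow0$.

Otherwise every term is zero. Among the columns with nonzero mean, keep one that minimizes $\sigma^2/\mu^2$. This minimum is at most $V(G)/\|\bar g\|^2$. Replace a second column by $t$ times the column of Lemma 5.3(a), set the others to zero, and let $t\downarrow0$. ∎

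**Lemma B.2.** *Let $\bar g\neq0$ and $\sum_i\|g_i\|^2\le D_1\|\sum_ig_i\|^2+D_0$. There is $f\in\mathcal F$ with $\nabla f_i(x)=g_i$ for all $i$ whenever $\langle\bar g,x\rangle\ge0$.*

*Proof.* Both assumptions are rotation invariant. So we may describe $f$ in orthonormal coordinates $(y_0,\dots,y_{d-1})$ with $y_0=\langle\bar g,x\rangle/\|\bar g\|$.

Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Define a map $\Psi=(\Psi_0,\dots,\Psi_{d-1})$ and a function $F$ by
$$\Psi_0=\int_0^{y_0}(1+\chi(t))(1-\chi(t+1))\,dt,\qquad\Psi_j=y_j+\chi(y_0)\sin y_j\cos y_j\quad(j\ge1),$$
$$F=\Psi_0+\chi(y_0)\sum_{j\ge1}(2\sin y_j-3).$$
For $y_0\ge0$, the map $\Psi$ is the identity and $F=y_0$. All second derivatives are bounded. The function $F$ is bounded below, because $\Psi_0$ is nondecreasing in $y_0$ and constant for $y_0\le-2$.

We claim that $\|D\Psi\|_{\rm op}\le\|\nabla F\|$ everywhere.

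- For $y_0\ge-1$, the diagonal entries of $D\Psi$ lie in $[0,1+\chi]$. Its only other nonzero entries are $\chi'\sin y_j\cos y_j$. Hence $\|D\Psi\|_{\rm op}\le1+\chi+(d-1)|\chi'|\le\partial_0F$.
- For $y_0\le-1$, we have $D\Psi=\operatorname{diag}(\Psi_0',2\cos^2y_1,\dots)$ and $\nabla F=(\Psi_0',2\cos y_1,\dots)$. The claim follows by comparing entries.

Let $B=A\|\bar g\|^2+D_0/n$, so that $V(G)\le B$. Let $\omega=A\|\bar g\|^2/B$, with $\omega=1$ if $B=0$. Set
$$f_i(x)=\|\bar g\|F(x)+\big\langle g_i-\bar g,\ \omega\Psi(x)+(1-\omega)x\big\rangle .$$
Then $f=n\|\bar g\|F$ is bounded below, and $\nabla f_i=g_i$ on the half-space. By the claim and convexity of the square,
$$V(G(x))\le B\big(\omega\|\nabla F\|^2+1-\omega\big)=A\|\nabla f/n\|^2+D_0/n .$$
This is (1). Replacing $f_i(x)$ by $Rf_i(x/R)$ preserves all these properties and gives $L$-smoothness for large $R$. Adding a constant gives $f\ge f^*$. ∎

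*Proof of Theorem 3.4.* By Lemma B.1 and scaling, there is a table with
$$Q_0(G)<0,\qquad r(G)<D_1+D_0/\varrho^2,\qquad\Big\|\sum_ig_i\Big\|=\varrho .$$
If $\epsilon>0$ and $D_1>D^*$, first choose a table with $Q_0(G)<0$ and $r(G)<D_1$. As $t\to\infty$, we have $Q_\epsilon(tG)/t=Q_{\epsilon/t}(G)\to Q_0(G)$. So the rescaled table has $Q_\epsilon<0$ for all large $\varrho$. In both cases, let $f$ be the function from Lemma B.2.

First run Adam on the linear functions $\langle g_i,x\rangle$. The displacements $x_t-x_1$ do not depend on $x_1$. In Lemma 5.1 the martingale increments are $O(\eta_k)$. Azuma's inequality and the Borel–Cantelli lemma therefore give $M_T=o(\sqrt T)$ almost surely. The drift term is positive and of order $\sqrt T$. The steps are bounded (Appendix C.2), so $\langle\bar g,x_t-x_1\rangle\to\infty$ almost surely.

In particular, $\inf_t\langle\bar g,x_t-x_1\rangle$ is almost surely finite. Choose $\langle\bar g,x_1\rangle$ so large that the trajectory stays in the half-space with probability at least $1-\zeta$. On this event it coincides with the trajectory of Adam on $f$, and both conclusions hold. ∎

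## C Proofs of Theorems 3.1–3.3

### C.1 From the Lemmas to the Theorems

**Proof of Theorem 3.1.** If $D_0=0$, take $\varrho=0$ in what follows. Choose $D'\in(D_1,D^*)$ with $D_0\le(D'-D_1)\varrho^2$.

By Lemma A.1, $\Phi_0$ is bounded and is continuous away from zero. Hence $Q_0$ is continuous and positively homogeneous of degree one. By the definition of $D^*$, it is positive on the compact set
$$\Big\{G:\ \Big\|\sum_ig_i\Big\|=1,\ \sum_i\|g_i\|^2\le D'\Big\}.$$
Let $q_*>0$ be its minimum there. Assumption 2.2 gives $Q_0(G(x))\ge q_*\|\nabla f(x)\|$ whenever $\|\nabla f(x)\|\ge\varrho$.

Let $N$ be the first $k$ with $\|\nabla f(X_k)\|<\varrho$. Since $X_k$ depends only on $\pi_1,\dots,\pi_{k-1}$, the time $\min\{T,N-1\}$ is a bounded stopping time. Lemma 5.1, optional stopping and $f\ge f^*$ give
$$n^2q_*\,\mathbb E\sum_{k\le\min\{T,N-1\}}\eta_k\|\nabla f(X_k)\|\le f(x_1)-f^*+O(\log T).$$
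On $\{N\le T\}$, the positive part in the theorem vanishes. On $\{N>T\}$, it is at most the displayed sum divided by $\sum_{k\le T}\eta_k\ge\eta_1\sqrt T$. This proves the first claim. If $D_0=0$, then $N=\infty$, and the display proves the second. ∎

**Proof of Theorem 3.2.** Write $V=V(G)$ and $S=\sqrt{\|\bar g\|^2+V}$. The columns satisfy $s_l\le S$ and $\sum_l\sigma_l\le\sqrt{dV}$. Summing Lemma 5.2 over the columns gives
$$Q_\epsilon(G)\ge\frac{c\|\bar g\|^2-C\theta_6\sqrt{dV}\,S}{S+\epsilon}\ge c_1\frac{\|\bar g\|^2-C_1\Xi_6V}{S+\epsilon}, \tag{7}$$
with absolute constants $c_1,C_1$. The second step uses $S\le\|\bar g\|+\sqrt V$ and Young's inequality. Thus $\bar g\neq0$ and $Q_0(G)\le0$ force $nr(G)-1\ge1/(C_1\Xi_6)$. Finiteness of $D^*$ follows from Lemma 5.3(a).

Now assume (3). Let $\Gamma=c\,\theta_{1/16}\sqrt{d-1}$, with $c$ from Lemma 5.3(a), and let $t=\min\{4/\Gamma,2/\sqrt\Gamma\}$. Take the first column from Lemma 5.3(b). Take the other columns from Lemma 5.3(a), scaled to have $\sigma=t/\sqrt{d-1}$. Then
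$$Q_0(G)\le\frac4{1+t}-\Gamma t\le0,\qquad nr(G)-1\le2t^2\le\frac{64}{\Gamma+\Gamma^2}.\qquad∎$$

**Proof of Theorem 3.3.** Choose $c$ so that $C_1\Xi_6A\le1/2$. The last expression in (7) is nonincreasing in $V$, so we may replace $V$ by its upper bound (1). Then $S^2$ becomes $(D_1\|\nabla f\|^2+D_0)/n$, and
$$Q_\epsilon(G(x))\ge\frac{c_1}{2n^{3/2}}\left[\frac{\|\nabla f(x)\|^2}{\sqrt{D_1\|\nabla f(x)\|^2+D_0}+\sqrt n\,\epsilon}-2C_1n\,\Xi_6\sqrt{D_0}\right].$$
Insert this into Lemma 5.1, take expectations, use $f\ge f^*$, and divide by $\sum_{k\le T}\eta_k$. ∎

### C.2 Proof of Lemma 5.1

Here $K$ denotes deterministic constants that do not depend on time. Put
$$\lambda=\beta_2^{n/2},\qquad e_k=\lambda^k+\sum_{r\le k}\lambda^{k-r}\eta_r .$$
Since the stepsizes decrease,
$$\sum_{k\le T}\eta_ke_k\le K\Big(1+\sum_{k\le T}\eta_k^2\Big). \tag{8}$$

**Step 1: the steps are bounded.** Coordinatewise, $v_t\ge\beta_2^tv_0$ and $v_t\ge b_j\nabla f_{i_{t-j}}(x_{t-j})^2$ for $0\le j<t$. Expanding $m_t$ gives
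$$\|u_t\|_\infty\le\|m_0/\sqrt{v_0}\|_\infty+\sum_{j\ge0}a_j/\sqrt{b_j}\le K,$$
because $\beta_1<\sqrt{\beta_2}$. By smoothness,
$$f(X_{k+1})=f(X_k)-\eta_k\sum_{t\in\text{epoch }k}\langle\nabla f(X_k),u_t\rangle+O(\eta_k^2). \tag{9}$$

**Step 2: freezing the gradients.** Extend $(i_t)$ to $t\le0$ by identity permutations. Define the state $z_t=(\alpha_t,\gamma_t)\in\mathbb R^n\times\mathbb R^n$ by
$$\alpha_{t,i}=\sum_{j\ge0}a_j\mathbf 1\{i_{t-j}=i\},\qquad\gamma_{t,i}=\sum_{j\ge0}b_j\mathbf 1\{i_{t-j}=i\}.$$
Let $\mathcal C$ be the compact convex set of pairs of probability vectors with $\min_i\gamma_i\ge\beta_2^{2n}/n$. By Lemma A.1, every state generated by a sequence of permutations lies in $\mathcal C$. For $z\in\mathcal C$, set
$$U(g,z)=\frac{\langle\alpha,g\rangle}{\sqrt{\langle\gamma,g^2\rangle}+\epsilon},\qquad P(g,z)=\mu(g)\,U(g,z).$$

Fix $t$ in epoch $k$ and a coordinate, which we suppress. Let $g$ be the corresponding column of $G(X_k)$. Put $\hat m=\langle\alpha_t,g\rangle$ and $\hat v=\langle\gamma_t,g^2\rangle$. Both $\sqrt{v_t}$ and $\sqrt{\hat v}$ are weighted Euclidean norms. The triangle inequality and smoothness therefore give
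$$|m_t-\hat m|+|\sqrt{v_t}-\sqrt{\hat v}|\le K\beta_2^{t/2}(1+\|X_k-x_1\|)+K\sum_{0\le j<t}\beta_2^{j/2}\|x_{t-j}-X_k\|\le Ke_k .$$
For the last step, note that if $t-j$ lies in epoch $k'$, then $\beta_2^{j/2}\le K\lambda^{k-k'}$ and $\|x_{t-j}-X_k\|\le K\sum_{r=k'}^k\eta_r$.

If $g\ne0$, then
$$u_t-U(g,z_t)=\frac{m_t-\hat m+u_t(\sqrt{\hat v}-\sqrt{v_t})}{\sqrt{\hat v}+\epsilon},\qquad|\mu|\le\beta_2^{-n}\sqrt{\hat v}.$$
Hence $|\mu u_t-P(g,z_t)|\le Ke_k$. This bound is trivial when $g=0$.

For an end-of-epoch state $z$ and a permutation $\pi$, let $z^{(i)}$ be the state after the first $i$ steps of $\pi$. Define
$$W(x,z,\pi)=\frac1n\sum_{i=1}^n\sum_{l=1}^dP\big(g^l(x),z^{(i)}\big),$$
where $g^l(x)$ is the $l$-th column of $G(x)$. With $Z_k=z_{(k-1)n}$, equation (9) becomes
$$f(X_{k+1})=f(X_k)-n^2\eta_kW(X_k,Z_k,\pi_k)+O(\eta_ke_k). \tag{10}$$

**Step 3: averaging.** The function $U$ is homogeneous of degree zero in $(g,\epsilon)$. When $s=1$, the square root in its denominator lies in $[\beta_2^n,\sqrt n]$. So its first and second derivatives in $(g,z)$ are bounded there, uniformly in $\epsilon\ge0$. By scaling, $\|\nabla_zU\|\le K$ and $\|\nabla_g\nabla_zU\|\le K/s$ for all $g\neq0$. Therefore
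$$\|\nabla_zP\|\le K|\mu|,\qquad\|\nabla_g\nabla_zP\|\le K .$$
Also, $P$ is continuous at $g=0$. It follows that $W(x,z,\pi)-W(x,z',\pi)$ is bounded in absolute value by $K\|z-z'\|\|\nabla f(x)\|$, and is $K\|z-z'\|$-Lipschitz in $x$.

Let $w_j(x,z)$ be the mean of $W(x,Z_{j+1},\pi_{j+1})$ for the state chain started at $Z_1=z$. If $z'$ is generated by an independent uniform past, then $\mathbb Ew_j(x,z')=Q_\epsilon(G(x))$ by the definition of $Q_\epsilon$. For two chains driven by the same permutations, one epoch multiplies their distance by at most $\lambda$. Hence $w_j(x,z)-Q_\epsilon(G(x))$ is bounded by $K\lambda^j\|\nabla f(x)\|$ and is $K\lambda^j$-Lipschitz in $x$. The sum
$$R(x,z)=\sum_{j\ge0}\big(w_j(x,z)-Q_\epsilon(G(x))\big)$$
is thus bounded by $K\|\nabla f(x)\|$ and is $K$-Lipschitz in $x$. It solves the Poisson equation
$$R(x,z)=\mathbb E_\pi\big[W(x,z,\pi)-Q_\epsilon(G(x))+R(x,z^{(n)})\big].$$
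Consequently,
$$\xi_k=W(X_k,Z_k,\pi_k)-Q_\epsilon(G(X_k))+R(X_k,Z_{k+1})-R(X_k,Z_k)$$
is a martingale difference with $|\xi_k|\le K\|\nabla f(X_k)\|$. Writing $R_k=R(X_k,Z_k)$ and using the Lipschitz bound, we obtain
$$W(X_k,Z_k,\pi_k)=Q_\epsilon(G(X_k))+\xi_k+R_k-R_{k+1}+O(\eta_k).$$

By Step 1, $|R_{k+1}|\le K(1+\bar\eta_k)$, where $\bar\eta_k=\sum_{r\le k}\eta_r$. Summation by parts gives
$$\Big|\sum_{k\le T}\eta_k(R_k-R_{k+1})\Big|\le K+K\Big[\sum_{k<T}(\eta_k-\eta_{k+1})(1+\bar\eta_k)+\eta_T(1+\bar\eta_T)\Big].$$
The bracket equals $\eta_1+\sum_{k\le T}\eta_k^2$. Sum (10), use (8), and set $M_T=-n^2\sum_{k\le T}\eta_k\xi_k$. ∎

**Bias correction.** Implemented as a stepsize factor, bias correction multiplies step $t$ by $\sqrt{1-\beta_2^t}/(1-\beta_1^t)=1+O(\beta_2^{t/2})$. The steps remain bounded. Equation (9) gains a term $O(\eta_k\lambda^k(1+\bar\eta_k))=O(\eta_ke_k)$. So the lemma and the theorems remain valid.

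### C.3 Proof of Lemma 5.2

The inequality is trivial for $\mu=0$. By oddness of $\Phi_\epsilon$ and scaling of $(g,\epsilon)$, we may assume $\mu>0$ and $s=1$. We prove the bound separately for the two entries of the minimum in (2).

**The first entry.** Lemma A.1 gives $|\phi'(\tilde v_{jj'})|\le\beta_2^{-3n}/(2(1+\epsilon)^2)$. For distinct lags in one block, $|Y_j+Y_{j'}|\le\sqrt{2n}$. Given the phase, $\mathbb E(Y_j-Y_{j'})^2=2n\sigma^2/(n-1)\le4\sigma^2$. So (6) and Lemma A.3 give
$$|\mathbb E[(m-\mu)\phi(v)]|\le\frac{\delta\sigma}{1+\epsilon},\qquad\delta=2\sqrt{2n}\,b(1-\beta_1^n)\beta_2^{-3n}.$$
By (4),
$$\mu\Phi_\epsilon(g)\ge\frac{\mu^2-\delta\mu\sigma}{1+\epsilon}\ge\frac{\mu^2-\delta^2\sigma^2}{2(1+\epsilon)}. \tag{11}$$
This is the required bound, since $\sigma\le1$.

**The second entry.** Now $\beta_1\le\beta_2$. Put $\theta=\sqrt{b/\ell}$, $v'=v^{jJ}$ and $\Delta_j=|\sqrt v-\sqrt{v'}|$. An exchange alters two entries of the vector $(\sqrt{b_i}Y_i)_i$, so
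$$\Delta_j\le\sqrt{2b}\,|Y_j-Y_J|,\qquad\|\Delta_j\|_{L^2}\le2\sqrt b\,\sigma. \tag{12}$$

If $\epsilon\ge1$, then $|\phi(v)-\phi(v')|\le\Delta_j/\epsilon^2$. By (5) and Cauchy–Schwarz, (11) holds with $\delta=4\sqrt b$. This suffices, because $b\le\theta$.

Assume from now on that $\epsilon<1$. It is enough to show
$$\mu\Phi_\epsilon(g)\ge c\mu^2-C\theta\sigma. \tag{13}$$
For $\tau\in(0,1]$, let $\psi(v)=1/(\max\{\sqrt v,\tau\}+\epsilon)$. Jensen's inequality gives $\mathbb E\psi(v)\ge1/3$. We also have
$$0\le\phi(v)-\psi(v)\le\frac{\mathbf 1\{\sqrt v<\tau\}}{\sqrt v},\qquad|\psi(v)-\psi(v')|\le\min\Big\{\frac1\tau,\ \frac{\Delta_j}{\sqrt v\max\{\sqrt{v'},\tau\}}\Big\}. \tag{14}$$
Lemma A.4(a) implies $\|m/\sqrt v\|_{L^2}\le2$. Together with (5), this yields $\mu\Phi_\epsilon(g)\ge\mu^2/3-E_1-E_2$, where
$$E_1=2\mu\,\mathbb P(\sqrt v<\tau)^{1/2},\qquad E_2=\mu\sum_ja_j\,\mathbb E\big[|Y_j|\,|\psi(v)-\psi(v')|\big].$$
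By (12), (14) and Lemma A.4(a),
$$E_2\le4\mu\sqrt b\,\sigma/\tau. \tag{15}$$

**Step 1: a bound without the logarithm.** Take $\tau=\mu/2$. We have $\sqrt v\ge\sum_jb_j|Y_j|$. This sum has mean at least $\mu$ and variance at most $b\sigma^2$. Chebyshev's inequality gives $E_1\le4\sqrt b\,\sigma$. Hence
$$\mu\Phi_\epsilon(g)\ge\mu^2/3-12\sqrt b\,\sigma .$$
This proves (13) if $\mu^2\ge72\sqrt b$, or if $b$ exceeds any given absolute constant.

We may therefore assume that $b$ is small and $\mu\le9b^{1/4}$. Then $\sigma\ge1/2$ and $\mu/2\le b^{1/8}$. It remains to choose $\tau$ so that $E_1+E_2\le C\theta$.

Call an entry *large* if $bg_i^2>b^{1/8}$, and *small* otherwise. Let $p$ be the fraction of large entries, and let $\nu=\mathbb E[Y_0^2\mathbf 1\{Y_0\text{ small}\}]$.

**Step 2: the case $\nu\ge1/\ell$.** Take $\tau=b^{1/8}$. Apply Lemma A.4(b) to $h(y)=y^2\mathbf 1\{y\text{ small}\}$, for which $b\,\mathbb E[h(Y_0)^2]\le b^{1/8}\nu$. For small $b$ we have $b^{1/4}\le\nu/2$, and so
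$$\mathbb P(v<b^{1/4})\le\exp\big(-\nu/(8b^{1/8})\big)\le b .$$
With (15), this gives $E_1+E_2\le Cb^{5/8}\le C\theta$.

**Step 3: the case $\nu<1/\ell$.** Take $\tau=\mu/2$. Let $H$ be the number of lags $j\ge0$ with $\beta_2^j\ge b^{1/8}$. Then $H\ge c\ell/b=c/\theta^2$. Let $\mathcal N$ be the event that no large entry occurs at lags $0,\dots,H-1$. Note that $\{v\le b^{1/4}\}\subset\mathcal N$. We claim that, given the phase,
$$p\,\mathbb P(\mathcal N)\le2/H,\qquad\mathbb P(\mathcal N,\ Y_j\text{ large})\le2/H\quad\text{for all }j\in\mathbb Z. \tag{16}$$

Both left sides vanish if $p=0$ or if these $H$ lags contain a whole block. Otherwise the lags meet at most two blocks, so a set $I$ of at least $H/2$ of them lies in one block. The probability that $I$ contains no large entry is at most $(1-p)^{|I|}$, and $p(1-p)^{|I|}\le1/|I|$. This proves the first bound. By independence, it also proves the second when $j$ lies in another block.

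If $j\in I$, the second event is empty. If $j\notin I$ lies in the same block, that event makes $Y_j$ the only large entry on $I\cup\{j\}$. By exchangeability, this has probability at most $1/(|I|+1)$. So (16) holds.

*Bounding $E_1$.* If $\mu\le4\sqrt p$, then $\mu^2\mathbb P(\sqrt v<\tau)\le16p\,\mathbb P(\mathcal N)\le32/H$.

Otherwise, $\mathbb E[|Y_0|\mathbf 1\{Y_0\text{ large}\}]\le\sqrt p<\mu/4$. Then $\sum_jb_j|Y_j|\mathbf 1\{Y_j\text{ small}\}$ has mean at least $3\mu/4$ and variance at most $b\nu$. It is a lower bound for $\sqrt v$, so $\mu^2\mathbb P(\sqrt v<\tau)\le16b\nu$. In both cases $E_1\le C\theta$.

*Bounding $E_2$.* We cover the sample space by three events and use (14) on each.

- *Both $Y_j$ and $Y_J$ are small.* Restricted to this event, $\Delta_j$ has $L^2$ norm at most $2\sqrt{2b\nu}$. By Lemma A.4(a), the contribution is at most $8\sqrt{2b\nu}\le C\theta$.
- *$v'>b^{1/4}$.* As in (15), the contribution is at most $4\mu\sqrt b/b^{1/8}\le Cb^{5/8}\le C\theta$.
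- *One of $Y_j,Y_J$ is large, and $v'\le b^{1/4}$.* After exchanging the two entries, (16) bounds the probability by $4/H$. By Cauchy–Schwarz, the contribution is at most $(\mu/\tau)\sqrt{4/H}\le C\theta$.

This proves (13) and the lemma. ∎

### C.4 Proof of Lemma 5.3

Let $\epsilon=0$. Take $p\in(0,1/2]$ with $pn$ an integer, and take $0<\mu\le p/2$. Put $y=p-\mu$. Consider the column with $pn$ entries equal to $1-y$ and all other entries equal to $-y$. It has mean $\mu$, variance $\sigma^2=p(1-p)$, and $s^2\le p$. Whenever $Y_j\ne Y_{j'}$,
$$(Y_j-Y_{j'})^2(Y_j+Y_{j'})=1-2y\ge0 .$$
So every summand in (6) is nonnegative, and $\mathbb E[(m-\mu)\phi(v)]\le0$.

**Part (b).** For $t<3$, use the constant column with entries 1, which has $\Phi_0=1$. For $t\ge3$, take $p=\lfloor n/2\rfloor/n\ge1/3$ and $\mu=1/(2t)$. All entries have absolute value at least $1/6$. So (4) gives $\Phi_0\le6\mu=3/t\le4/(1+t)$. Divide the column by $\mu$.

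**Part (a), first construction.** Take $p=1/n$. Then $1-2y\ge1/3$, and two distinct lags in a block carry different values with probability $2/n$. Lemma A.1 gives $|\phi'(\tilde v_{jj'})|\ge\frac12(n\beta_2^n/2)^{3/2}$. By (6) and Lemma A.3,
$$\mathbb E[(m-\mu)\phi(v)]\le-\delta,\qquad\delta=\tfrac1{136}\sqrt n\,b(1-\beta_1^n)\beta_2^{5n/2}.$$
Choose $\mu=\beta_2^n\sigma\delta/2$. This is at most $b\beta_2^n/2\le p/2$, as required. Then $\mu\mathbb E\phi(v)\le\mu\beta_2^{-n}/\sigma=\delta/2$, and therefore
$$-\mu\Phi_0/\sigma\ge\beta_2^n\delta^2/4=c\,nb^2(1-\beta_1^n)^2\beta_2^{6n}>0 .$$
This proves the first assertion.

Put $C_0=120^2$. If $nb\le C_0$ and $\beta_2\ge1/2$, then $\beta_2^n\ge e^{-2C_0}$, and the second assertion follows too.

**Part (a), second construction.** Under (3), the remaining case is $nb>C_0$ and $\beta_1\le\beta_2$. Take $p\le b/C_0$ and $\mu=y=p/2$. Write $m=m^+-y$, where $m^+=\sum_ja_j\mathbf 1\{Y_j>0\}$. On $\{Y_j>0\}$ we have $\sqrt v\ge\frac34\sqrt{b_j}$. By Lemma A.4(a),
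$$\mathbb E[m^+/\sqrt v]\le3p/\sqrt b\le\sqrt p/40 .$$

Let $H=\lfloor1/(2p)\rfloor\ge1/(4p)$. With probability at least $1/2$, no positive entry occurs at lags $0,\dots,H-1$. By Markov's inequality, $\sum_{j\ge H}b_j\mathbf 1\{Y_j>0\}\le4p\beta_2^H$ with probability at least $3/4$. Hence $v\le y^2+4p\beta_2^{1/(4p)}$ with probability at least $1/4$, and
$$\mathbb E[y/\sqrt v]\ge\tfrac1{20}\min\{1,\sqrt p\,\beta_2^{-1/(8p)}\}.$$
This minimum is at least $\sqrt p$. Subtracting the two estimates and using $\mu/\sigma\ge\sqrt p/2$, we obtain
$$-\mu\Phi_0/\sigma\ge\tfrac1{80}\min\{\sqrt p,\ p\,\beta_2^{-1/(8p)}\}. \tag{17}$$

It remains to choose $p$. Let $p_*=b/(C_0\ell)$.

- If $p_*\ge1/n$, take $p=\lfloor np_*\rfloor/n\in[p_*/2,p_*]$. Then $p\beta_2^{-1/(8p)}\ge pe^{2\ell}\ge1/C_0$. So the right side of (17) is at least $c\sqrt{b/\ell}$.
- If $p_*<1/n$, take $p=1/n$. Then $\sqrt p\ge c\sqrt{b/\ell}$. Moreover, $p\beta_2^{-n/8}\ge n^{-1}e^{nb/16}\beta_2^{-n/16}\ge c\,nb^2\beta_2^{-n/16}$.

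In both cases the right side of (17) is at least $c\,\theta_{1/16}$. ∎

## D Proof of Corollary 3.5

Since $nD_1\ge2$, we have $\Lambda/2\le A\sqrt d\le\Lambda$ and $\sqrt d\le\Lambda$. By Theorem 3.2, Adam converges if $\Lambda\theta_6\le c$ and can diverge if $\Lambda\theta_{1/16}\ge C$.

**(a)** If $nb\le1$, then $\beta_2^n\asymp1$ and $nb^2\le b\le\sqrt{b/\ell}$. So both $\theta_6$ and $\theta_{1/16}$ are of order $nb^2(1-\beta_1^n)^2$. Taking square roots gives the claim.

**(b)** On $(0,1]$, define
$$\varphi_1(x)=nx^2e^{nx},\qquad\varphi_2(x)=\sqrt{x/\log(e/x)},\qquad\varphi=\min\{\varphi_1,\varphi_2\}.$$
We have $\varphi(tx)\le\sqrt t\,\varphi(x)$ for $0<t\le1$. Since $e^b\le\beta_2^{-1}\le e^{2b}$ and $1-\beta_1^n\ge1/2$, we also have $\theta_{1/16}\ge\varphi(b/16)$, and $\theta_6\le\varphi(12b)$ when $12b\le1$. It therefore suffices to check that
$$\varphi(b^*)\ge c/\Lambda\qquad\text{and}\qquad\varphi(b^*/2)\le C/\Lambda .$$

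- *$\Lambda\ge n$.* Here $nb^*\le1$, so $\varphi_1(b^*)\in[1/\Lambda,e/\Lambda]$. Also $\varphi_2(b^*)\ge b^*\ge1/\Lambda$.
- *$\sqrt n\le\Lambda\le n$.* Let $w=nb^*\ge1$, so that $e^w=en/\Lambda$. Then $\varphi_1(b^*)\ge e/\Lambda$ and $\varphi_1(b^*/2)=w^2e^{w/2}/(4n)\le C/\Lambda$. The function $\Lambda^2\log(en/\Lambda)$ increases on this interval, so it is at least $\frac12n\log(en)$. Hence $\varphi_2(b^*)^2\ge w/(n\log(en))\ge1/(2\Lambda^2)$.
- *$\Lambda\le\sqrt n$.* Here $\Lambda^{-2}\le b^*\le\Lambda^{-1}$, so $\varphi_2(b^*)\in[1/(\sqrt2\Lambda),1/\Lambda]$. Also $nb^*\ge\log(e\Lambda)$, so $\varphi_1(b^*)\ge e\Lambda b^*\ge1/\Lambda$.

Both inequalities hold in all three cases. ∎
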